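\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{construction}[theorem]{Construction}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\tW}{\widetilde W}
\newcommand{\hA}{\hat A}
\newcommand{\hB}{\hat B}
\newcommand{\sG}{\mathsf G}
\newcommand{\sP}{\mathsf P}
\newcommand{\pr}{\operatorname{pr}}
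\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Id}{\mathrm{Id}}

\title{The Dimension of the Correlated Equilibrium Polytope of a Gaussian Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the correlated equilibrium polytope $P_G$ of a random $(n\times n)$-game. The payoffs are Gaussian and independent across outcomes, and the two players' payoffs at each outcome have correlation $\rho$. We prove that, with probability tending to one, $P_G$ is either a point or of maximal dimension $n^2-1$, and we locate the transition up to a polylogarithmic factor. The polytope is a point if $1+\rho\le 1/(n(\log n)^C)$, and it has maximal dimension if $1+\rho\ge C(\log n)/n$. The main step is a certificate of uniqueness that accounts for the nearly degenerate strategies of a random zero-sum game at all scales simultaneously.
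\end{abstract}

\maketitle

\section{Introduction}

A correlated equilibrium, as defined by Aumann \cite{Au74}, is a lottery over the outcomes of a game such that no player gains by disobeying the move that it privately recommends. These lotteries form a convex polytope $P_G$, whose dimension measures how much freedom a mediator has. If $P_G$ is a point, then mediation achieves nothing, and the Nash equilibrium can be found by linear programming. If $P_G$ has maximal dimension, then a mediator can implement an open set of lotteries.

Both cases already occur in a small example. Let $Z=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, so that $(Z,-Z)$ is Matching Pennies, and give both players the additional payoff $\eps Z$ as a reward for coordinating. For $0\le\eps<1$ the conflict prevails and $P_G$ is a point. For $\eps>1$ we obtain a coordination game, and $P_G$ is a three-dimensional bipyramid. In this article we ask how much common interest is needed to produce this change in a typical large game.

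Brandenburg, Hollering and Portakal \cite{BHP} introduced the \emph{region of full-dimensionality}, the set of games for which $P_G$ has maximal dimension. They showed that it is semialgebraic, computed it for $(2\times2)$- and $(2\times 3)$-games, and explored further small formats by random sampling. Criteria for maximal dimension had been given by Viossat \cite{Vi03}. Draisma, Hoyer and Portakal \cite{DHP} proved and generalized a conjecture from \cite{BHP}: for a generic game, $P_G$ is a point or is isomorphic to the polytope of a subgame, and the latter has maximal dimension. This leaves open which case occurs, and for which subgame. At the other extreme, a generic two-player zero-sum game has a unique correlated equilibrium \cite{Fo90}, and Viossat \cite{Vi08} showed that the games with a unique correlated equilibrium form an open set. That theorem does not say how far the set extends.

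We answer these questions for large square games in the standard Gaussian model, whose Nash equilibria were studied in \cite{BW99,RS00,MB05}. The payoffs at different outcomes are independent, and the two payoffs at one outcome are standard Gaussians with correlation $\rho$. Thus $\rho=-1$ gives a zero-sum game and $\rho=0$ gives independent payoffs.

\begin{main}
There is an absolute constant $C$ with the following property. Let $G$ be a Gaussian $(n\times n)$-game with correlation $\rho=\rho_n\in[-1,1]$. Then, with probability tending to $1$ as $n\to\infty$:
\begin{enumerate}
\item $P_G$ is either a point or of maximal dimension $n^2-1$ (Theorem~\ref{th:dichotomy});
\item if $1+\rho\ge C(\log n)/n$, then $P_G$ has maximal dimension (Theorem~\ref{th:full});
\item if $1+\rho\le 1/(n(\log n)^{C})$, then $P_G$ is a point (Theorem~\ref{th:point}).
\end{enumerate}
\end{main}

Equivalently, the dimension jumps from $0$ to $n^2-1$ when a common payoff of relative size $n^{-1/2+o(1)}$ is added to a zero-sum game. To our knowledge, the typical dimension of $P_G$ was not previously known for large random games that are not zero-sum. We prove the estimate behind (2) for every format and any number of players.

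Most of the work goes into (3), which would not follow from uniqueness of the Nash equilibrium. As in \cite{HS89,My97,Vi08}, we certify uniqueness by a nonnegative combination of the defining inequalities. For a zero-sum game, the classical certificate weights each deviation by its probability in the optimal strategy. In a random game these probabilities range from about $n^{-1}$ down to about $n^{-2}$, and some unused strategies are very nearly optimal. The classical weights therefore leave almost no room for a perturbation. We construct additional weights that connect each scale of such strategies to the next one. We first control the resulting error in a Euclidean norm, and then use rotational symmetry to control it entry by entry.

\subsection*{Overview}
Section~\ref{sec:polytope} fixes the model and notation. Section~\ref{sec:full} proves parts (1) and (2). In Section~\ref{sec:normal} we reduce part (3) to a game whose Nash equilibrium has an explicit distribution. Section~\ref{sec:flags} contains the estimate across scales, and Section~\ref{sec:unique} turns it into a proof of uniqueness.

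\section{The Correlated Equilibrium Polytope of a Gaussian Game}\label{sec:polytope}

A $(d_1\times\dots\times d_q)$-game $G$ assigns a payoff $X^{(i)}_s$ to each player $i\in[q]$ at each of the $D=d_1\cdots d_q$ pure joint strategies $s$. The \emph{correlated equilibrium polytope} $P_G$ consists of the probability distributions $p$ that satisfy the incentive constraints
\begin{equation}\label{eq:incentive}
\sum_{s_{-i}}\bigl(X^{(i)}_{k,s_{-i}}-X^{(i)}_{l,s_{-i}}\bigr)\,p_{k,s_{-i}}\ge0\qquad(i\in[q],\ k,l\in[d_i]).
\end{equation}
It contains the Nash equilibria, so it is nonempty. It has \emph{maximal dimension} if $\dim P_G=D-1$.

\begin{definition}[Gaussian game]
The game $G$ is \emph{Gaussian with correlation} $\rho\in[-\frac1{q-1},1]$ if the vectors $(X^{(1)}_s,\dots,X^{(q)}_s)$ are independent centered Gaussian vectors with variances $1$ and pairwise correlations $\rho$.
\end{definition}

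\begin{example}[$(2\times2)$-games]
In terms of the four payoff differences, the region of full-dimensionality consists, up to a null set, of two of the sixteen orthants \cite[Section 4]{BHP}. For $\rho=0$ it therefore has probability $1/8$.
\end{example}

For an $(n\times n)$-game with $\rho\le0$ we may, after rescaling, take the payoff matrices to be
\begin{equation}\label{eq:model}
A=Z+\eps W,\qquad B=-Z+\eps W,\qquad 1+\rho=\frac{2\eps^2}{1+\eps^2},
\end{equation}
where $0\le\eps\le1$ and $Z,W$ are independent standard Gaussian matrices. Note that $\eps^2\le1+\rho\le2\eps^2$.

For vectors and matrices, $|\cdot|$ is the Euclidean norm of the entries, $|\cdot|_1$ the sum of their absolute values, and $|\cdot|_\infty$ the largest absolute value. We write $\|M\|$ for the operator norm, $M^+$ for the pseudoinverse, $M[K,K']$ for a submatrix, $x_K$ for a subvector, and $\pr$ for orthogonal projections. The notation $f\lesssim g$ means that $f\le(\log n)^Cg$ for large $n$, with an absolute constant $C$. An event holds \emph{with high probability} if it fails with probability $o(1)$, and \emph{with overwhelming probability} if it fails with probability $n^{-\omega(1)}$.

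We use three standard facts about a standard Gaussian $(a\times b)$-matrix $\sG$ with $a,b\le n$.
\begin{itemize}
\item[(G1)] For fixed matrices $F,F'$, with overwhelming probability $\|\sG\|\lesssim\sqrt{a+b}$ and $|F\sG F'|\lesssim|F||F'|$. Likewise $|F\xi|\lesssim|F|/\sqrt d$ for a uniform unit vector $\xi$ in a $d$-dimensional space. See \cite{Ve18}.
\item[(G2)] If $a<b$, the least singular value of $\sG$ is at least $c(b-a)/\sqrt b$ with probability at least $1-2e^{-c(b-a)}$ \cite[Theorem 1.1]{RV09}.
\item[(G3)] If $a\le b$, the compression of $(\sG\sG^T)^{-1}$ to a fixed $\ell$-dimensional subspace is distributed as $(\sG_1\sG_1^T)^{-1}$, where $\sG_1$ is standard Gaussian of size $\ell\times(\ell+b-a)$ \cite[Theorem 3.2.11]{Mu82}.
\end{itemize}

\section{The Region of Full-Dimensionality}\label{sec:full}

Away from the zero-sum case, it suffices for the mediator to favor outcomes with positive total payoff.

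\begin{theorem}\label{th:full}
Let $G$ be a Gaussian $(d_1\times\dots\times d_q)$-game with correlation $\rho$, and put $\lambda=(1+(q-1)\rho)/q$. Then $P_G$ has maximal dimension with probability at least
\[
1-\sum_{i=1}^q d_i^2\exp(-c\lambda D/d_i),
\]
where $c>0$ is an absolute constant. For $(n\times n)$-games this tends to $1$ if $1+\rho\ge C(\log n)/n$ and $C$ is large.
\end{theorem}

\begin{proof}
We may assume $\lambda>0$. Put $p_s=2+\operatorname{sgn}\sum_iX^{(i)}_s$. The sum has variance $q^2\lambda$ and covariance $q\lambda$ with each $X^{(i)}_s$, so $\E\,p_sX^{(i)}_s=\sqrt{2\lambda/\pi}$. For $k\ne l$, the left side of \eqref{eq:incentive} is thus a sum of $D/d_i$ independent variables with mean $\sqrt{2\lambda/\pi}$ and bounded subgaussian norm. By Hoeffding's inequality it is positive except with probability $\exp(-c\lambda D/d_i)$. If all these sums are positive, then $p/|p|_1$ satisfies every nontrivial defining inequality strictly.
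\end{proof}

To exclude intermediate dimensions we use the following result. Here \emph{generic} means that the payoffs avoid a certain finite union of algebraic hypersurfaces.

\begin{proposition}[{\cite[Theorem 3.13]{DHP}}]\label{prop:DHP}
Let $G$ be generic, and let $\cS_i$ be the set of strategies of player $i$ that are used in some correlated equilibrium. Then $\dim P_G$ is either $0$ or $\prod_i|\cS_i|-1$.
\end{proposition}

\begin{theorem}\label{th:dichotomy}
For any sequence $\rho_n\in[-1,1]$, the Gaussian $(n\times n)$-game with correlation $\rho_n$ satisfies $\dim P_G\in\{0,n^2-1\}$ with high probability.
\end{theorem}

\begin{proof}
For $\rho=-1$ the polytope is almost surely a point \cite{Fo90}. By Theorem~\ref{th:full} we may therefore assume \eqref{eq:model} with $0<\eps\le n^{-2/5}$. Then $G$ is almost surely generic. We rescale $A$ and $B$ to have entries of variance $1$.

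We first show that $|\cS_1|,|\cS_2|\ge\kappa n$ with high probability, for a constant $\kappa>0$. For a fixed unit vector $y$, the average of $\max((Ay)_i,0)$ over $i$ is at least $1/5$ except with probability $e^{-cn}$. This average is $3$-Lipschitz in $y$ when $\|A\|\le3\sqrt n$. For small $\kappa$, a union bound over a $\frac1{30}$-net therefore gives $\max_i(Ay)_i\ge|y|/10$ for all $y$ with at most $\kappa n$ nonzero entries. The same holds for $B^T$. Let $(x,y)$ be a Nash equilibrium. Almost surely its two supports have equal size. If this size is at most $\kappa n$, then
\[
\frac{|x|+|y|}{10}\le x^T(A+B)y\le2\eps\min\bigl(|W|_\infty,\|W\||x||y|\bigr)\le\eps\sqrt{|W|_\infty\|W\|}\,(|x|+|y|).
\]
This is impossible since $|W|_\infty\|W\|\lesssim\sqrt n$.

Now suppose that $P_G$ is not a point, and let $p$ be in its relative interior. By Proposition~\ref{prop:DHP}, $p$ strictly satisfies all nontrivial constraints of player 2 for recommendations in $\cS_2$. If row $i$ is a best response to a nonzero $z\ge0$ supported on $\cS_2$, then $p+\delta e_iz^T$ satisfies \eqref{eq:incentive} for small $\delta>0$, so $i\in\cS_1$. The same holds with the players exchanged. Call a pair of strategy sets with these two properties \emph{closed}.

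Fix a pair $(\cS_1,\cS_2)$ of sets of size at least $\kappa n$, and let $u=n-\min(|\cS_1|,|\cS_2|)\ge1$, say $u=n-|\cS_1|$. With high probability all rows of $A$ and columns of $B$ have norm at most $2\sqrt n$. Condition on rows of $A$ in $\cS_1$ that satisfy this bound. For another row $g$, let $z$ be the indicator of $\{j\in\cS_2:g_j\ge h\}$, where $h=3/\kappa$. For $k\in\cS_1$ we have
\[
\sum_j(g_j-A_{kj})z_j\ge\sum_j(h-A_{kj})z_j,
\]
and the right side has mean at least $n\Pr(g_1\ge h)$. By Hoeffding's inequality it is positive for all $k\in\cS_1$, except with probability $e^{-cn}$. In that case the best response to $z$ lies outside $\cS_1$. The $u$ rows outside $\cS_1$ are independent, so the pair is closed with conditional probability at most $e^{-cnu}$. There are at most $(n+1)^{2u}$ pairs for each $u$. Hence, with high probability, the only closed pair of sets of size at least $\kappa n$ is $([n],[n])$, and Proposition~\ref{prop:DHP} finishes the proof.
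\end{proof}

\section{The Zero-Sum Normal Form}\label{sec:normal}

For the rest of the article, fix a large constant $C_0\ge3$ and put
\[
L=\Bigl\lfloor\frac{\log n}{C_0\log\log n}\Bigr\rfloor,\qquad R=n^{1/L}=(1+o(1))(\log n)^{C_0}.
\]
We assume \eqref{eq:model} with
\begin{equation}\label{eq:eps}
\eps\sqrt n\le R^{-4}.
\end{equation}
The exponents hidden in $\lesssim$ will not depend on $C_0$. We can thus choose $C_0$ so that each quantity shown below to be $\lesssim R^{-1/2}$ tends to $0$.

Almost surely the zero-sum game $Z$ has unique optimal strategies $\bar\sigma,\bar\tau$, their supports $I,J$ have the same size $k$, and no strategy outside the supports is a best response \cite[Proposition 2.1]{CM26}. Let $\sigma,\tau$ be $\bar\sigma,\bar\tau$ scaled to Euclidean length $1$, let $\val$ be the value, and put
\[
\cH=\{X\in\R^{n\times n}:\sigma^TX=0,\ X\tau=0\}.
\]
Then
\begin{equation}\label{eq:normal}
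Z^\circ:=Z-\val\,\one\one^T=Y-\alpha\tau^T+\sigma\beta^T,\qquad Y\in\cH.
\end{equation}
Here $\alpha$ vanishes on $I$ and is positive elsewhere, and $\beta$ vanishes on $J$ and is positive elsewhere. For $X\in\cH$, let $X_0:\R^J\cap\tau^\perp\to\R^I\cap\sigma^\perp$ be the map given by $X[I,J]$, and let $\Delta(X)=|\det X_0|$.

\begin{construction}[Reference distribution]\label{con:ref}
Fix $I,J$ of size $k$ with $|k-n/2|\le n^{2/3}$. Choose $\sigma$ and $\tau$ uniformly from the positive parts of the unit spheres of $\R^I$ and $\R^J$. Choose the entries of $\alpha$ outside $I$ and of $\beta$ outside $J$ as absolute values of standard Gaussians. Make all these choices independently. Given them, choose $Y$ with density $\Delta(Y)^2/(k-1)!$ with respect to the standard Gaussian measure on $\cH$. Let $W$ be an independent standard Gaussian matrix.
\end{construction}

All our estimates for this distribution are uniform in $I,J$. Under the Gaussian measure, $\Delta(Y)^2$ is a product of independent variables $\chi^2_1,\dots,\chi^2_{k-1}$, so the density of $Y$ has second moment $k(k+1)/2$. By Cauchy--Schwarz, an event of overwhelming probability for a standard Gaussian $Y\in\cH$ also has overwhelming probability under the reference distribution. Moreover, Cramer's rule shows that under the reference distribution
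\begin{equation}\label{eq:inverse}
\E|Y_0^{-1}|^2=\frac{(k-1)^2(k-2)!}{(k-1)!}=k-1 .
\end{equation}

The next lemma uses a change of variables of the kind used to count Nash equilibria in \cite{BW99,MB05}.

\begin{lemma}\label{lem:ref}
A property of $(\sigma,\tau,\alpha,\beta,Y,W)$ that holds with high probability under the reference distribution, uniformly in $I,J$, also holds with high probability for the data \eqref{eq:normal} of a Gaussian matrix $Z$ and an independent $W$.
\end{lemma}

\begin{proof}
Fix $I,J$ and parametrize $Z$ by $(\sigma,\tau,\alpha,\beta,Y,\val)$. In orthonormal bases beginning with $\sigma$ and $\tau$, the differential of $Z[I,J]$ is
\[
\begin{pmatrix}0&-d\sigma^TY_0\\-Y_0\,d\tau&dY_0\end{pmatrix}+d\val\;\one\one^T .
\]
Given $Z[I,J]$, the other entries of $Z$ depend isometrically on the remaining parameters. Hence the Jacobian is $\Delta(Y)^2|\sigma|_1|\tau|_1\le n\Delta(Y)^2$.

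Cosson and Massouli\'e \cite[Theorem 3.1]{CM26} proved that $\Pr(|\val|>h/n)\le Ce^{-ch^2}+Ce^{-cn}$. We may thus restrict to the event that $|\val|\le h/n$ and $|\one^TZ\one|\le hn$, and let $h\to\infty$ after $n\to\infty$. On this event $e^{-|Z|^2/2}\le e^{2h^2}e^{-|Z^\circ|^2/2}$. Integrating out $\val$, we find that the law of the data on this event is at most $2he^{2h^2}\mu$, where
\[
d\mu=(2\pi)^{-n^2/2}\,e^{-(|Y|^2+|\alpha|^2+|\beta|^2)/2}\,\Delta(Y)^2\,dY\,d\alpha\,d\beta\,d\sigma\,d\tau .
\]
For each $I,J$, the measure $\mu$ is proportional to the distribution in Construction~\ref{con:ref}. By the duplication formula for the gamma function, its mass summed over all $I,J$ of size $k$ is
\[
2\sqrt2\,\frac{\Gamma((k+1)/2)}{\Gamma(k/2)}\binom nk^24^{-n}\le2\sqrt n\binom nk^24^{-n}.
\]
The sum over all $k$ is $O(1)$, and the sum over $|k-n/2|>n^{2/3}$ is $o(1)$.
\end{proof}

We now modify the perturbation so that it does not move the equilibrium. Put
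\[
O_1=\Id-\one\bar\sigma^T,\qquad O_2=\Id-\bar\tau\one^T,\qquad\tW=O_1WO_2\in\cH .
\]
With high probability $|\bar\sigma|,|\bar\tau|=O(n^{-1/2})$, so $\|O_1\|,\|O_2\|=O(1)$. Let $\hA=Y+\eps\tW$ and $\hB=-Y+\eps\tW$, and let $G^*$ be the game with payoff matrices
\[
A^*=Z^\circ+\eps\tW=\hA-\alpha\tau^T+\sigma\beta^T,\qquad B^*=-Z^\circ+\eps\tW=\hB+\alpha\tau^T-\sigma\beta^T .
\]
Exchanging the players replaces $(I,\sigma,\alpha,\hA)$ by $(J,\tau,\beta,\hB^T)$ and transposes the elements of $\cH$. We call the result the \emph{mirror image}. It preserves the family of reference distributions.

\begin{lemma}\label{lem:transfer}
Under the reference distribution:
\begin{enumerate}
\item $\Delta(Y\pm\eps\tW)/\Delta(Y)\to1$ in probability;
\item a property of $(\sigma,\tau,\alpha,\beta,Y)$ that holds with high probability still does so when $Y$ is replaced by $\hA/\sqrt{1+\eps^2}$.
\end{enumerate}
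\end{lemma}

\begin{proof}
The ratio in (1) is $|\det(\Id\pm\eps\Omega W)|$, where $\Omega=O_2Y_0^{-1}O_1$ and $Y_0^{-1}$ is extended by zero. Distinct minors of $W$ are orthogonal random variables, and a $(j\times j)$-minor has second moment $j!$. The squares of the $(j\times j)$-minors of $\Omega$ sum to at most $|\Omega|^{2j}/j!$. Given $\Omega$, the determinant therefore has mean $1$ and variance at most $\sum_{j\ge1}(\eps|\Omega|)^{2j}$. By \eqref{eq:eps} and \eqref{eq:inverse}, $\eps|\Omega|\to0$ in probability.

For (2), write $\tW=W_1+W_2$ with $W_1=\pr_\cH W$ and $W_2=O_1(W-W_1)O_2$. Given $\sigma,\tau$, the matrices $Y,W_1,W_2$ are independent. Let $s=\sqrt{1+\eps^2}$. For fixed $W_2$, the map
\[
\Psi(Y,W_1)=s^{-1}(Y+\eps W_1+\eps W_2,\ W_1-\eps Y)
\]
is an isometry of $\cH\times\cH$. If $f$ is the joint density of $(Y,W_1)$, then
\[
\frac{f\circ\Psi}{f}=\frac{\Delta(\hA/s)^2}{\Delta(Y)^2}\exp\Bigl(-\frac{2\eps\langle Y+\eps W_1,W_2\rangle+\eps^2|W_2|^2}{2s^2}\Bigr).
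\]
The space $\cH^\perp$ has dimension $2n-1$, and $|\pr_{\cH^\perp}M|\le2\|M\|$ for every matrix $M$. Hence both $|W_2|$ and $\langle Y+\eps W_1,W_2\rangle$ are $O(\sqrt n)$ in probability. Together with (1) and $s^n\to1$, this shows that the displayed ratio tends to $1$ in probability. Finally, for any event $\mathcal E$,
\[
\Pr(\Psi(Y,W_1)\in\mathcal E)\le\Pr(f\circ\Psi<f/2)+2\Pr((Y,W_1)\in\mathcal E).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:reduce}
Suppose that $P_{G^*}=\{\bar\sigma\bar\tau^T\}$ with high probability under the reference distribution. Then, with high probability, the game \eqref{eq:model} has a unique correlated equilibrium, and it uses $(\frac12+o(1))n$ strategies of each player.
\end{proposition}

\begin{proof}
Define
\[
\Theta(Z,W)=(Z+\Phi,W),\qquad\Phi=-\eps W\bar\tau\one^T+\eps\one\bar\sigma^TW,
\]
where $\bar\sigma,\bar\tau$ are the optimal strategies of $Z$. This map is smooth on an open set of full measure. Up to constants, the payoff matrices \eqref{eq:model} built from $\Theta(Z,W)$ are $A^*+2\eps\one\bar\sigma^TW$ and $B^*+2\eps W\bar\tau\one^T$. Each added term is independent of the move of the player who receives it, so the polytope of this game is $P_{G^*}$.

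Let $\mathcal G$ be the set of $(Z,W)$ with $P_{G^*}=\{\bar\sigma\bar\tau^T\}$ and $|k-n/2|\le n^{2/3}$. It has probability $1-o(1)$ by Lemma~\ref{lem:ref}. The map $\Theta$ is injective on $\mathcal G$, because the polytope of the image determines $\bar\sigma,\bar\tau$ and hence $\Phi$. We show that the Jacobian of $\Theta$ and the ratio of the Gaussian densities at $\Theta(Z,W)$ and $(Z,W)$ both tend to $1$ in probability. The change of variables formula then gives $\Pr(\Theta(\mathcal G))=1-o(1)$, as required.

Given a typical $Z$, both $\E|\Phi|^2$ and $\E\langle Z,\Phi\rangle^2$ are $O(\eps^2n)$, since $|\bar\sigma|,|\bar\tau|=O(n^{-1/2})$ and $|Z\one|,|Z^T\one|=O(n)$. This settles the density ratio.

Let $Z_c,W_c$ be the compressions of $Z[I,J],W[I,J]$ to the vectors with coordinate sum zero. Replacing $(\bar\sigma,\bar\tau)$ in $\Phi$ by a pair $(a,b)$ of such vectors gives the direction $-\eps Wb\one^T+\eps\one a^TW$. Differentiating the indifference conditions shows that the optimal strategies have derivative $(-\eps Z_c^{-T}W_c^Ta,\ \eps Z_c^{-1}W_cb)$ in this direction. By the identity $\det(\Id+MN)=\det(\Id+NM)$, the Jacobian of $\Theta$ is
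\[
\frac{|\det(Z_c+\eps W_c)\det(Z_c-\eps W_c)|}{(\det Z_c)^2}=\frac{\Delta(Y+\eps\tW)\,\Delta(Y-\eps\tW)}{\Delta(Y)^2}.
\]
The equality holds because $Z_c$ and $W_c$ arise from $Y_0$ and $\tW_0$ by composing with the same two isomorphisms. Lemmas~\ref{lem:transfer} and~\ref{lem:ref} complete the proof.
\end{proof}

From now on we work under the reference distribution.

\section{The Flags of Nearly Degenerate Strategies}\label{sec:flags}

A strategy is nearly degenerate if it is used with small probability, or if it is unused but almost optimal. We sort the strategies accordingly. The \emph{rank} of $i\in I$ is its position when $I$ is ordered by increasing $\sigma_i$. The rank of $i\notin I$ is its position when $[n]\setminus I$ is ordered by increasing $\alpha_i$. Put $m_0=0$ and $m_t=\lfloor R^t\rfloor$ for $t\in[L]$. Let $I_t^+\subseteq I$ and $I_t^-\subseteq[n]\setminus I$ consist of the rows with rank in $(m_{t-1},m_t]$. We call these sets the \emph{row classes}, and define the \emph{column classes} $J_t^\pm$ from $\tau$ and $\beta$ in the same way. A class with index $t$ has between $R^t/4$ and $R^t$ elements.

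\begin{lemma}\label{lem:order}
With high probability the following statements and their mirror images hold. For all $t\in[L]$,
\begin{equation}\label{eq:order}
R^{t-1}\lesssim n^{3/2}\sigma_i\lesssim R^t\quad(i\in I_t^+),\qquad R^{t-1}\lesssim n\alpha_i\lesssim R^t\quad(i\in I_t^-).
\end{equation}
For every row class $K$ and $i\in K$, the projection of $e_i$ to $\operatorname{span}(\one_K,\sigma_K)$ has length $\lesssim|K|^{-1/2}$.
\end{lemma}

\begin{proof}
Write $\sigma_I=g/|g|$, where $g$ has independent half-normal entries and $|g|$ has order $\sqrt n$. By binomial tail bounds, with high probability the $j$-th smallest entry of $g$ lies between $j/(n\log^2n)$ and $(j\log^2n)/n$ for all $j$. The same holds for the nonzero entries of $\alpha$. This gives \eqref{eq:order}. By Chernoff's bound, the entries of $g$ one third and two thirds of the way through $I_t^+$ differ by at least $cR^t/n$, except with probability $2e^{-cR^t}$. Thus the empirical standard deviation of $\sigma$ on $I_t^+$ is $\gtrsim$ its maximum there, which gives the last claim for $K=I_t^+$. For $K=I_t^-$ it is immediate.
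\end{proof}

We now condition on $\sigma,\tau,\alpha,\beta$ as in this lemma.

\begin{construction}[Flags]
Let $r_*=\lfloor n/100\rfloor$, and let $\theta$ be $\sigma$ with the entries of rank at most $r_*$ set to zero. For $0\le r\le r_*$ put
\begin{align*}
\cV_r&=\{x\in\tau^\perp:x_j=0\text{ for all }j\notin J\text{ of rank}>r\},\\
\cC_r&=\{u\in\theta^\perp:u\text{ is supported on the rows in }I\text{ of rank}>r\}.
\end{align*}
These spaces have dimensions $k-1+r$ and $k-1-r$. Let $H_r=\pr_{\cC_r}\hA|_{\cV_r}$, let $N_r=\ker H_r$, and let $\Pi_r=\pr_{N_r}$. Then $N_0\subseteq N_1\subseteq\dots\subseteq N_{r_*}$. For $t\in[L]$ put
\[
\Xi_tx=\bigl((\hA x)_{I_t^+},\ \sqrt n\,x_{J_t^-}\bigr).
\]
The mirror images of these objects are denoted $N'_r\subseteq\sigma^\perp$, $\Pi'_r$ and $\Xi'_t$.
\end{construction}

The maps $\Xi_t$ list the constraints that are tight at $\tau$. Roughly, $N_r$ is the space of directions in which $\tau$ can move once the constraints of rank at most $r$ are released. The vector $\theta$ removes the redundancy caused by $\sigma^T\hA=0$.

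\begin{lemma}\label{lem:flags}
With high probability, the following statements and their mirror images hold for all $0\le r\le r_*$, all row classes $K$ and all column classes $K'$.
\begin{itemize}
\item[(a)] $\dim N_r=2r$ and $\|\hA[K,K']\|\lesssim\sqrt{|K|+|K'|}$.
\item[(b)] For $x\in\tau^\perp$, we have $\displaystyle\dist(x,N_r)\lesssim\frac1{r+1}\sum_{t:\,m_t>r}R^{t/2}|\Xi_tx|$.
\item[(c)] Let $x\in N_r$, let $u$ be $(\hA x)_K$ or $\sqrt n\,x_{K'}$, and let $m$ be the number of entries of $u$. Then $|u|\lesssim\sqrt{m+r}\,|x|$ and $|\one^Tu|\lesssim\sqrt{mr}\,|x|$.
\item[(d)] If the class in (c) is of the form $I_t^-$ or $J_t^+$, and $m\ge10r$, then $|u|\gtrsim\sqrt m\,|x|$.
\item[(e)] $|\Pi'_r\tW\Pi_r|\lesssim r$ and $|\tW|_\infty\lesssim1$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:transfer}, we may prove (a)--(d) with $Y$ in place of $\hA$. For estimates that hold with overwhelming probability, we may further take $Y=\pr_{\sigma^\perp}\sG\pr_{\tau^\perp}$ with $\sG$ standard Gaussian.

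For $u\in\cC_r$ we have $\langle u,\sigma\rangle=\langle u,\sigma-\theta\rangle$, and $|\sigma-\theta|^2\le r_*/k\le\frac12$. Hence $|\pr_{\sigma^\perp}u|^2\ge|u|^2/2$. In orthonormal bases, therefore, $H_r=\Lambda_r\sG_r$, where $\Lambda_r$ is a deterministic square matrix with $\|\Lambda_r^{-1}\|\le\sqrt2$, and $\sG_r$ is standard Gaussian with $2r$ more columns than rows. Together with (G1), this gives (a).

For (b), write $x=x'+x''$, where $x'\in\cV_r$ and $x''$ is supported on the columns outside $J$ of rank greater than $r$. Then $|x''|\le n^{-1/2}\sum_{m_t>r}|\Xi_tx|$, which is within the claimed bound. Moreover,
\[
H_rx'=\sum_{t:\,m_t>r}h_t,\qquad h_t=\pr_{\cC_r}\bigl((Yx)_{I_t^+}-Yx''_{J_t^-}\bigr),\qquad|h_t|\lesssim|\Xi_tx|,
\]
where subvectors are extended by zero. The columns of $Y$ that multiply $x''$ are independent of $H_r$. So, for all $x$, the vector $h_t$ lies in a subspace $\mathcal L_t$ of dimension at most $2R^t$ that is independent of $H_r$. Since $\dist(x',N_r)=|H_r^+H_rx'|$, it suffices to show that
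\begin{equation}\label{eq:restricted}
\|H_r^+|_{\mathcal L_t}\|\lesssim R^{t/2}/(r+1).
\end{equation}
For $r\ge\log^2n$ this holds with overwhelming probability by (G3) and (G2). For $r=0$ we use the reference distribution itself. Here $H_0=\pr_{\cC_0}Y_0$, and $\pr_{\cC_0}:\R^I\cap\sigma^\perp\to\cC_0$ has an inverse of norm at most $\sqrt2$. The matrix $Y_0$ is orthogonally invariant and independent of the columns outside $J$. By \eqref{eq:inverse}, the restriction of $Y_0^{-1}$ to an independent $\ell$-dimensional subspace has expected squared Euclidean norm $\ell$. Markov's inequality and a union bound over $t\le L$ give \eqref{eq:restricted} with high probability. Finally, (b) for $0<r<\log^2n$ follows from the case $r=0$, because then $m_1>r$.

For (c) and (d), let $\mathcal K=(\R\sigma+\cC_r)^\perp$. On $N_r$ the map $Y$ agrees with $\pr_{\mathcal K}\sG$, which is independent of $N_r$. The space $\mathcal K$ contains every $e_i$ with $i\notin I$. The claims for row classes thus follow from (G1) and (G2). Next, $N_r$ is a uniformly distributed subspace of $\cV_r$. It can be generated as the set of vectors $x=\pr_{\cV_r}\sG'z$, with $\sG'$ standard Gaussian of size $n\times2r$, and then $|x|$ has order $\sqrt n\,|z|$. So (c) for column classes follows from (G1). For (d), apply (G2) to the projection of $\sG'$ to $\R^{J_t^+}\cap\tau^\perp$, which is a subspace of $\cV_r$ of dimension $m-1$. All these estimates hold with overwhelming probability, since $m\ge R/4$.

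In (e), the flags depend on $W$, and we have to remove this dependence. By (G1),
\begin{equation}\label{eq:sandwich}
|F\tW F'|\lesssim|F||F'|
\end{equation}
with overwhelming probability whenever $F,F'$ are independent of $W$. This gives $|\tW|_\infty\lesssim1$. For the other bound we may assume $r\ge\log^2n$, since the flags are increasing and $N_0=0$. Let $H=\pr_{\cC_r}Y|_{\cV_r}$ and $\Pi=\pr_{\ker H}$. By interlacing and (G2), the $j$-th smallest singular value of $H$ is at least $c(r+j)/\sqrt n$. The singular values of $H^+$ thus have sum $\lesssim\sqrt n$. We can therefore factor $H^+\pr_{\cC_r}=F_1F_2$, independently of $W$, with $|F_1|,|F_2|\lesssim n^{1/4}$.

Let $x\in N_r$, where the flag is now that of $\hA$. Then $Hx=-\eps\pr_{\cC_r}\tW x$. With $z=F_2\tW x$ we obtain
\[
x=\Pi x-\eps F_1z,\qquad z=F_2\tW\Pi x-\eps F_2\tW F_1z.
\]
By \eqref{eq:sandwich} and \eqref{eq:eps}, $\eps|F_2\tW F_1|\le\frac12$, so $|z|\lesssim n^{1/4}\sqrt r\,|x|$. Hence $\Pi_r=FM$ for some $M$ with $\|M\|\lesssim1$, where
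\[
F=\bigl(\,\Pi\ \ \ \eps n^{1/4}\sqrt r\,F_1\,\bigr)
\]
is independent of $W$ and satisfies $|F|\lesssim\sqrt r$. In the same way $\Pi'_r=F'M'$. Then \eqref{eq:sandwich} gives $|\Pi'_r\tW\Pi_r|\lesssim|F'^T\tW F|\lesssim r$.
\end{proof}

We next select the constraints that will receive additional weight.

\begin{definition}[Blocks]\label{def:blocks}
For $X\in\cH$ let $M=X\hA^T$, with mirror image $M'=X^T\hB$. For $t<L$, the \emph{blocks of level $t$} of $X$ are
\[
M[I_{t+1}^+,I_t^+],\qquad M[I_t^-,I_{t+1}^-],\qquad M'[J_{t+1}^+,J_t^+],\qquad M'[J_t^-,J_{t+1}^-],
\]
each with weight $R^{-1/2}$. The \emph{blocks of level $L$} are $M[K,I_L^+]$ and $\sqrt n\,X[K,J_L^-]$ for all row classes $K$, each with weight $\sqrt{|K|/n}$, together with their mirror images. Let $E_t(X)$ be the weighted sum of the Euclidean norms of the blocks of level $t$, and put
\[
E(X)=\sum_{t<L}E_t(X)+R^{1/2}E_L(X).
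\]
For $t<L$, let $\varphi_t(X)$ be $-R^{-t-1}$ times the sum of all entries of the blocks of level $t$.
\end{definition}

Cauchy--Schwarz gives $|\varphi_t|\lesssim E_t$. The next result gains a factor $R^{-1/2}$ by using all levels together. This gain is what will allow the additional weights to absorb their own error.

\begin{proposition}\label{prop:energy}
On the event of Lemma~\ref{lem:flags}, all $X\in\cH$ and $t<L$ satisfy
\[
|\langle X,\tW\rangle|\lesssim\sqrt n\,E(X),\qquad|\varphi_t(X)|\lesssim R^{-1/2}E(X).
\]
\end{proposition}

\begin{proof}
The letters (a)--(e) refer to Lemma~\ref{lem:flags}. Every sum over classes or scales below has $O(\log n)$ terms. Write $N'_r\otimes N_r$ for the matrices with columns in $N'_r$ and rows in $N_r$. For $Q\in N'_r\otimes N_r$ and $t<L$, parts (c) and (e) give
\begin{equation}\label{eq:low}
\begin{gathered}
|\langle Q,\tW\rangle|\lesssim r|Q|,\qquad|\varphi_t(Q)|\lesssim R^{-1/2}\frac{r|Q|}{\sqrt n},\\
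E_t(Q)\lesssim R^{-1/2}\frac{(r+R^{t+1})|Q|}{\sqrt n}.
\end{gathered}
\end{equation}

\emph{Step 1: Moving $X$ into the flags.}
Abbreviate $E_L=E_L(X)$. Let $\sP x$ be the element of $N_{r_*}$ whose restriction to $J_L^+$ is closest to that of $x$. By (d), $\sP$ is a well-defined linear projection with $|\sP x|\lesssim|x_{J_L^+}|$. By (b),
\[
|x-\sP x|\lesssim\dist(x,N_{r_*})\lesssim n^{-1/2}|\Xi_Lx|\qquad(x\in\tau^\perp).
\]
Let $\sP'$ be the mirror image, and put $X^\circ=\sP'X\sP^T$. Applying these bounds to rows and columns, we get
\[
|(X-X\sP^T)[K,\cdot]|\lesssim\frac{E_L}{\sqrt{|K|}},\qquad|X\sP^T-X^\circ|\lesssim|(X-\sP'X)[\cdot,J_L^+]|\lesssim\frac{E_L}{\sqrt n}.
\]
These estimates and their mirror images show that
\[
|(X-X^\circ)[K,K']|\lesssim\frac{E_L}{\sqrt{|K|+|K'|}}
\]
for all row classes $K$ and column classes $K'$. In a block of level $t<L$, the sizes of the two classes differ by a factor $O(R)$. So (a) and (e) give
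\begin{equation}\label{eq:top}
|\varphi_t(X-X^\circ)|\lesssim E_t(X-X^\circ)\lesssim E_L\quad(t<L),\qquad|\langle X-X^\circ,\tW\rangle|\lesssim\sqrt n\,E_L.
\end{equation}
Since $\|\Xi_L\|\lesssim\sqrt n$, we also have
\begin{equation}\label{eq:top2}
|X^\circ\Xi_L^T|\lesssim|\sP'X\Xi_L^T|+\sqrt n\,|\sP'X-X^\circ|\lesssim|X[I_L^+,\cdot]\,\Xi_L^T|+E_L\lesssim E_L.
\end{equation}

\emph{Step 2: Decomposing by scale.}
Let $r_0,r_1,r_2,\dots$ be the sequence $0,1,2,4,\dots$, cut off so that its last term is $r_*$. Then $X^\circ=\sum_{j\ge1}Q_j$, where
\[
Q_j=\Pi'_{r_j}X^\circ\Pi_{r_j}-\Pi'_{r_{j-1}}X^\circ\Pi_{r_{j-1}}\in N'_{r_j}\otimes N_{r_j}.
\]
Put $\nu=\max_jr_j|Q_j|/\sqrt n$. By \eqref{eq:low} and \eqref{eq:top}, it suffices to prove $\nu\lesssim E(X)$.

For $t<L$, let $s_t$ be the largest $r_j$ that is at most $R^{t+1}/100$. Then $s_t\ge R^{t+1}/400\ge2m_t$. Let $s_L=r_*$, and define
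\[
\eta_t=\sqrt{R^t/n}\,\bigl(|\Pi'_{s_t}X^\circ\Xi_t^T|+|\Xi'_tX^\circ\Pi_{s_t}|\bigr).
\]
The norm $|Q_j|$ is at most $|\Pi'_{r_j}X^\circ(\Id-\Pi_{r_{j-1}})|$ plus its mirror image. Apply (b) with $r=r_{j-1}$ to the rows of $\Pi'_{r_j}X^\circ$. Every $t$ that occurs has $m_t>r_{j-1}$, and hence $r_j\le s_t$. This gives
\begin{equation}\label{eq:nu}
\nu\lesssim\sum_{t\le L}\eta_t.
\end{equation}

\emph{Step 3: Bounding $\eta_t$.}
By \eqref{eq:top2} and its mirror image, $\eta_L\lesssim E_L$. Let $t<L$ and $X_t=\Pi'_{s_t}X^\circ$. By the mirror image of (d), every $y\in N'_{s_t}$ satisfies
\[
R^{(t+1)/2}|y|\lesssim\sqrt n\,|y_{I_{t+1}^+}|,\qquad R^{(t+1)/2}|y|\lesssim|(\hB^Ty)_{J_{t+1}^-}|.
\]
Apply the first bound to the columns of $X_t\hA^T$ indexed by $I_t^+$, and the second to the columns of $X_t$ indexed by $J_t^-$. The right sides are the first and fourth blocks of level $t$ of $X_t$. Thus
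\[
\sqrt{R^t/n}\,|X_t\Xi_t^T|\lesssim E_t(X_t).
\]
Now $X^\circ-X_t=\sum_{r_j>s_t}(\Id-\Pi'_{s_t})Q_j$, and the $j$-th term lies in $N'_{r_j}\otimes N_{r_j}$ with $r_j\ge R^{t+1}/400$. By \eqref{eq:low}, $E_t(X^\circ-X_t)\lesssim R^{-1/2}\nu$. Using \eqref{eq:top} and adding the mirror image, we obtain
\[
\eta_t\lesssim E_t(X)+E_L+R^{-1/2}\nu.
\]
By \eqref{eq:nu}, $\nu\lesssim E(X)+R^{-1/2}\nu$. Our choice of $C_0$ lets us absorb the last term.
\end{proof}

\section{Uniqueness of the Correlated Equilibrium}\label{sec:unique}

Consider the linear functional on $\cH$ given by
\[
\cF(X)=2\eps\langle X,\tW\rangle+R^{-3}\sum_{t<L}\varphi_t(X).
\]
By \eqref{eq:eps} and Proposition~\ref{prop:energy}, $|\cF|\lesssim R^{-7/2}E$. Linear inequalities control sums of entries rather than Euclidean norms, so we need a stronger form of this bound. Let $\ell_t(X)$ be the sum of the absolute values of all entries in the blocks of level $t$, without weights, and put
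\[
\ell_{\mathrm{diag}}(X)=\sum_{i\in I_L^+}|M_{ii}|+\sum_{j\in J_L^+}|M'_{jj}|.
\]

\begin{proposition}\label{prop:entrywise}
With high probability, all $X\in\cH$ satisfy
\[
|\cF(X)|\lesssim R^{-7/2}\sum_{t<L}\frac{\ell_t(X)}{R^{t+1}}+R^{-3}\Bigl(\frac{\ell_L(X)}n+\ell_{\mathrm{diag}}(X)\Bigr).
\]
\end{proposition}

\begin{proof}
Let $\mathcal BX$ be the list of all blocks of $X$, each multiplied by its coefficient in $E$. There are $O(L)$ blocks, so $E(X)\lesssim|\mathcal BX|$. Identify $\cF$ with an element of $\cH$, and put $\Gamma=(\mathcal B^T)^+\cF$. On the event of Lemma~\ref{lem:flags} we have $|\cF(X)|\lesssim R^{-7/2}|\mathcal BX|$, and therefore
\begin{equation}\label{eq:Gamma}
\cF(X)=\langle\Gamma,\mathcal BX\rangle,\qquad|\Gamma|\lesssim R^{-7/2}.
\end{equation}

Consider the group of pairs $(U,V)$ of orthogonal matrices that are block diagonal for the row and column classes respectively, where $U$ fixes $\one$ and $\sigma$, and $V$ fixes $\one$ and $\tau$. The substitution $(Y,W)\mapsto(UYV^T,UWV^T)$ preserves the conditional law of $(Y,W)$. If we also replace $X$ by $UXV^T$, then $M$ becomes $UMU^T$, $M'$ becomes $VM'V^T$, and $\cF(X)$ is unchanged. Hence the components of $\Gamma$ transform in the same way as the blocks. It follows that $\Gamma$ has the same law as its image under an independent Haar distributed pair $(U,V)$.

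Let $\Gamma_0$ be a component of size $a\times b$. An entry of its image has the form $\xi^T\Gamma_0\zeta$, where $\xi$ and $\zeta$ are rotated coordinate vectors. By Lemma~\ref{lem:order}, $\xi$ is the sum of a fixed vector of length $\lesssim a^{-1/2}$ and a uniformly oriented vector of length at most $1$ in a subspace of codimension at most $2$. So (G1) gives $|\Gamma_0^T\xi|\lesssim|\Gamma_0|/\sqrt a$.

Given $\xi$, the vector $\zeta$ has the same description, with $b$ in place of $a$ and codimension at most $3$, unless the entry is one of those in $\ell_{\mathrm{diag}}$. This is clear if the two classes are different, since their rotations are independent. Otherwise the class is $I_L^+$ or $J_L^+$. Write $e_i=f_i+g_i$, with $f_i$ the part fixed by the group. For $i\ne j$ we have $|\langle g_i,g_j\rangle|=|\langle f_i,f_j\rangle|\lesssim1/b$, so the image of $g_i$ determines only a component of length $\lesssim1/b$ of the image of $g_j$. This proves the description.

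By (G1) and a union bound, all entries of $\Gamma_0$ apart from those diagonal ones are $\lesssim|\Gamma_0|/\sqrt{ab}$, with overwhelming probability. We bound the diagonal ones by $|\Gamma_0|$. Substituting these bounds and the weights from Definition~\ref{def:blocks} into \eqref{eq:Gamma} gives the claim.
\end{proof}

\begin{theorem}\label{th:point}
There is an absolute constant $C$ such that, for $1+\rho\le1/(n(\log n)^C)$, the correlated equilibrium polytope of the Gaussian $(n\times n)$-game with correlation $\rho$ is a point with high probability. This point is a Nash equilibrium in which each player uses $(\frac12+o(1))n$ strategies.
\end{theorem}

\begin{proof}
With $C=8C_0+1$, the hypothesis implies \eqref{eq:eps}. By Proposition~\ref{prop:reduce}, it suffices to show that $P_{G^*}=\{\bar\sigma\bar\tau^T\}$ whenever Lemmas~\ref{lem:order} and~\ref{lem:flags} and Proposition~\ref{prop:entrywise} apply.

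Let $p\in P_{G^*}$, viewed as a matrix. Let $v$ and $w$ be the diagonals of $pA^{*T}$ and $p^TB^*$. The incentive constraints say that the \emph{slack matrices}
\[
S=v\one^T-pA^{*T},\qquad S'=w\one^T-p^TB^*
\]
are nonnegative. Since $A^{*T}\sigma=\beta$ and $B^*\tau=\alpha$, we have
\begin{equation}\label{eq:slack}
|\sigma|_1v=S\sigma+p\beta,\qquad|\tau|_1w=S'\tau+p^T\alpha.
\end{equation}
In particular $v,w\ge0$. With $X=\pr_{\sigma^\perp}\,p\,\pr_{\tau^\perp}\in\cH$, the total payoff is
\[
T:=|v|_1+|w|_1=\langle p,A^*+B^*\rangle=2\eps\langle X,\tW\rangle.
\]
We will show that $T=0$. For $\eps=0$ this is immediate, and it is the classical argument.

Each of the four terms on the right sides of \eqref{eq:slack} has $\ell_1$-norm at most $\sqrt n\,T$. By \eqref{eq:order},
\begin{equation}\label{eq:budget}
|S[\cdot,I_t^+]|_1\lesssim n^2R^{1-t}T,\qquad|p[I_t^-,\cdot]|_1\lesssim n^{3/2}R^{1-t}T,
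\end{equation}
and the mirror images hold as well. We compare the blocks of $X$ with the slack matrices by means of
\begin{equation}\label{eq:M}
M=(\Id-\sigma\sigma^T)\,p\hA^T,\qquad p\hA^T=-S+v\one^T+(p\tau)\alpha^T-(p\beta)\sigma^T.
\end{equation}
Recall that $|\sigma|_\infty,|\tau|_\infty\lesssim n^{-1/2}$. Each column of $p\hA^T+S$ indexed by $I$ thus has $\ell_1$-norm $\lesssim T$, and so $|(p\hA^T)[\cdot,I_t^+]|_1\lesssim n^2R^{1-t}T$. By \eqref{eq:order} we have $|\sigma_{I_{t+1}^+}|_1\lesssim R^{2t+2}n^{-3/2}$ and $|\alpha_{I_{t+1}^-}|_1\lesssim R^{2t+2}n^{-1}$. For $t<L$ it follows that
\begin{align*}
|(M+S)[I_{t+1}^+,I_t^+]|_1&\lesssim R^tT+|\sigma_{I_{t+1}^+}|_1\,|\sigma|_\infty\,n^2R^{1-t}T\lesssim R^{t+3}T,\\
|(M+S)[I_t^-,I_{t+1}^-]|_1&\le R^{t+1}T+|\tau|_\infty\,|p[I_t^-,\cdot]|_1\,|\alpha_{I_{t+1}^-}|_1\lesssim R^{t+3}T.
\end{align*}
Let $\Sigma_t\ge0$ be the sum of the entries of $S$ and $S'$ in the positions of the four blocks of level $t$, and put $\Sigma=\sum_{t<L}R^{-t-1}\Sigma_t$. The last two estimates and their mirror images give
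\begin{equation}\label{eq:lower}
\Bigl|\sum_{t<L}\varphi_t(X)-\Sigma\Bigr|\lesssim R^2T,\qquad\sum_{t<L}\frac{\ell_t(X)}{R^{t+1}}\lesssim\Sigma+R^2T.
\end{equation}

For level $L$, note that $\Id-\sigma\sigma^T$ increases $\ell_1$-norms by a factor $\lesssim1$, and that $X[\cdot,J_L^-]=(\Id-\sigma\sigma^T)p[\cdot,J_L^-]$. Since $R^L=n$, the bounds above give $\ell_L(X)\lesssim nRT$. As $S$ has zero diagonal, \eqref{eq:M} also gives
\[
\sum_{i\in I_L^+}|M_{ii}|\le T+|p\beta|_1|\sigma|_\infty+|\sigma|_\infty^2\,|(p\hA^T)[\cdot,I_L^+]|_1\lesssim RT,
\]
so that $\ell_{\mathrm{diag}}(X)\lesssim RT$.

Now $\cF(X)=T+R^{-3}\sum_{t<L}\varphi_t(X)$. By \eqref{eq:lower} and Proposition~\ref{prop:entrywise},
\[
T+R^{-3}\Sigma\ \lesssim\ R^{-1}T+R^{-7/2}(\Sigma+R^2T)+R^{-2}T\ \lesssim\ R^{-1/2}\,(T+R^{-3}\Sigma).
\]
Both $T$ and $\Sigma$ are nonnegative, so our choice of $C_0$ forces $T=0$.

By \eqref{eq:slack}, $p$ is then supported on $I\times J$, and $S[\cdot,I]=0$. By \eqref{eq:M}, every row $x$ of $p$ satisfies $(\hA x)_I=0$. Hence $\pr_{\tau^\perp}x\in N_0=0$, so $x$ is a multiple of $\tau$. In the same way every column of $p$ is a multiple of $\sigma$. Thus $p=\bar\sigma\bar\tau^T$.
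\end{proof}

This completes the proof of the Main Theorem. Between the bounds of Theorems~\ref{th:full} and~\ref{th:point} there remains a window of polylogarithmic width. Inside it we know that the dimension is $0$ or $n^2-1$ with high probability, but we do not know which. We expect the change to be abrupt.

\begin{conjecture}
There is a sequence $\delta_n$ such that, for every fixed $\gamma>0$, the polytope of the Gaussian $(n\times n)$-game is with high probability a point if $1+\rho\le(1-\gamma)\delta_n$, and of maximal dimension if $1+\rho\ge(1+\gamma)\delta_n$.
\end{conjecture}

\end{document}
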